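# Can a Graph Neural Network Infer Where a Node Lies in a Substructure?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $S_k$ hierarchy of Papp and Wattenhofer, every node is told how many induced copies of each connected graph on at most $k$ nodes contain it. It is not told its position in these copies. We ask whether message passing and larger substructures can make up for this, and we answer the question for every substructure. All positions in substructures on at most four nodes can be recovered by $S_6$ in two rounds. From five nodes on, no position can be recovered with any $k$ and any depth, unless the substructure is vertex-transitive. The failure can affect almost the whole graph: there are graphs where every $S_k$ GNN gives one embedding to a $1-\varepsilon$ fraction of the nodes, although a single five-node count splits the nodes into classes of at most an $\varepsilon$ fraction each. Finally, one round of message passing before the counting makes the hierarchy complete for node classification, while no fixed level of the Weisfeiler-Leman hierarchy after the counting does.

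## 1 Introduction

Message passing Graph Neural Networks (GNNs) cannot separate nodes that color refinement ($1$-WL) fails to separate [18, 22]. A popular remedy is to count small substructures in advance and to supply the counts as node features.

Papp and Wattenhofer [20] turned this remedy into a scale of expressiveness. In their model $S_k$, a node $u$ learns, for every connected graph $F$ on at most $k$ nodes, how many induced copies of $F$ contain $u$. Other works [2, 21] also record where $u$ lies in the copy, for instance at the end or in the middle of a path. We call that variant $P_k$. An appendix of [20] mentions both options, but does not compare them.

One might expect the difference to be small. A node can compare its counts with those of its neighbors, and the counts of larger substructures say a lot about how the smaller ones are attached. So is $P_k$ contained in $S_{k'}$ for some $k'$? And if *all* substructures of *all* sizes are counted, does a GNN at least separate any two nodes that are not related by an automorphism?

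Our contributions are the following.

- **We determine exactly which positions can be recovered.** We show that $P_4\subseteq S_6$. In contrast, take any position in any connected graph on at least five nodes that is not vertex-transitive. Then there is a single graph in which the count of this position separates two nodes that no $S_k$ GNN separates, whatever $k$ and the depth.
- **The same dichotomy holds for graph classification.** Each of these positions, used as the only feature, distinguishes pairs of connected $n$-node graphs of bounded degree on which $S_k$ needs $k=\Omega(n)$.
- **The whole hierarchy can fail on almost every node.** For every $\varepsilon>0$, we construct a graph on which every $S_k$ GNN gets a certain five-node count right on at most an $\varepsilon$ fraction of the nodes. A GNN with one marked node computes this count exactly.
- **The order of counting and message passing matters.** If nodes learn their degrees before the counting, then substructures of size $2k-2$ determine all of $P_k$. If the counting comes first, then even $j$-WL, for any fixed $j$, leaves the hierarchy incomplete.

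| Substructure $F$ | Positions in $F$ are recovered by |
|---|---|
| vertex-transitive | $S_{\lvert F\rvert}$, trivially |
| at most 4 nodes | $S_6$ in two rounds (Theorem 5.1) |
| any other | no $S_k$, at any depth (Theorem 5.2) |

## 2 Related Work

Position-specific counts go back to the graphlet degrees of Pržulj [21], and linear relations between them are used in counting algorithms [11]. They were brought to GNNs by Bouritsas et al. [2]. The power of rooted homomorphism counts as features is analyzed in [1, 14], and the counting ability of GNNs without such features in [4]. Hartman et al. [9] give two graphs with equal global counts but different graphlet degrees up to size four.

The closest results on $S_k$ are those of [20]. They show that marking a node, inspecting a neighborhood or running $2$-WL can each beat $S_k$. The examples there depend on $k$, and each is resolved by a larger $k$. Our node-level examples defeat all $k$ at once, and the model that resolves them is itself a counting model of constant size. We are not aware of earlier work on recovering positions from the features of $S_k$.

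Two nodes $u,v$ are *pseudosimilar* if $G-u\cong G-v$ but no automorphism maps $u$ to $v$. Such pairs were found by Harary and Palmer [8]; see [17] for a survey and [13] for recent work. Pseudosimilar nodes have the same $S_k$ features. However, their neighbors need not have the same features, so pseudosimilarity alone gives no lower bound for GNNs.

We borrow three ideas from this area. The first is to create pseudosimilar nodes by deleting nodes from a symmetric graph [7, 16]. The second is to iterate such a construction along a tree, as in work surveyed in [17]. The third is to add twins until a fixed gadget becomes negligible, as Ivanov [12] does to make two graphs share most of their node-deleted subgraphs. Our main new tool is a lift that makes pseudosimilarity survive message passing. Theorem 6.2 also uses the parity gadgets of Cai, Fürer and Immerman [3].

## 3 GNNs with Substructure Counts

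### 3.1 Graphs and GNNs

Our graphs are simple and undirected, and have no input features. We write $\delta(u)$ for the degree of $u$. For a function $f$ on the nodes, $Af(u)$ is the sum of $f$ over the neighbors of $u$. Two nodes are *similar* if an automorphism maps one to the other.

Some GNN with $d$ layers separates two given nodes exactly if $d$ rounds of color refinement, started from the features, give them different colors [18, 22]. Two graphs are distinguished if their multisets of colors differ in some round.

A partition of the nodes is *equitable* if any two nodes in the same cell have equally many neighbors in each cell. If the features are constant on the cells of an equitable partition, then by induction so are the colors in every round.

### 3.2 $S_k$: Counting without positions

Let $c_F(u)$ be the number of induced copies of $F$ in $G$ that contain $u$. An $S_k$ GNN is a standard GNN whose features are the $c_F$ for all connected $F$ on at most $k$ nodes. Since $c_F(u)$ is the number of copies in $G$ minus the number in $G-u$,

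$$G-u\cong G-v\quad\Longrightarrow\quad c_F(u)=c_F(v)\ \text{ for all }F. \tag{1}$$

A node function is *computable by $S_k$ in $d$ rounds* if, over all graphs, its value is determined by the color after $d$ rounds. Two nodes are *$S_\infty$-equivalent* if they have the same color for all $k$ and $d$.

### 3.3 $P_k$: Counting with positions

A *position* is a pair $(F,O)$, where $F$ is a connected graph and $O$ is an orbit of its automorphism group. Let $p_{F,O}(u)$ be the number of induced copies of $F$ in which $u$ corresponds to a node of $O$. The model $P_k$ uses these features for all $F$ on at most $k$ nodes. The model $P_{F,O}$ uses only the feature $p_{F,O}$.

We use one standard fact, which follows by Möbius inversion over quotients and supergraphs (see e.g. [1, 14]). The features of $P_k$ at $u$ determine, and are determined by, the numbers of homomorphisms from connected rooted graphs on at most $k$ nodes that send the root to $u$.

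## 4 Balanced lifts

The negative results of Section 5 share one construction. A *template* consists of:

- a finite set $\Omega$ of at least two *sites*, and a nonempty graph $X$;
- a group $\Gamma$ that acts transitively on $\Omega$ and by automorphisms on $X$;
- a finite vector space $B\neq 0$ over $\mathbb F_2$, and sets $R(\alpha,x)\subset B$ of size $|B|/2$ for $\alpha\in\Omega$ and $x\in V(X)$, such that $R(\gamma\alpha,\gamma x)=R(\alpha,x)$ for all $\gamma\in\Gamma$;
- an integer $m\ge1$ and a bit $\eta\in\{0,1\}$.

Its *lift* $H$ has *terminals* $(\alpha,b,i)\in\Omega\times B\times\{1,\dots,m\}$ and *inner nodes* $(x,\kappa)\in V(X)\times B^\Omega$. The edges are as follows.

- For each $\kappa$, the nodes $(x,\kappa)$ form a copy of $X$.
- The terminal $(\alpha,b,i)$ is adjacent to $(x,\kappa)$ if $b+\kappa_\alpha\in R(\alpha,x)$.
- If $\eta=1$, any two terminals at different sites are adjacent.

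The group $\Gamma$ acts on $H$ by $(\alpha,b,i)\mapsto(\gamma\alpha,b,i)$ and $(x,\kappa)\mapsto(\gamma x,\kappa\circ\gamma^{-1})$. A *shift* at site $\alpha$ adds a fixed vector to $b$ for all terminals at $\alpha$, and to $\kappa_\alpha$ for all inner nodes. This is an automorphism, and so is any permutation of terminals that differ only in $i$. Hence there is a group $K_\alpha$ of automorphisms that is transitive on the terminals at $\alpha$ and fixes all other terminals.

For $Z\subsetneq\Omega$, let $G_Z$ be obtained by deleting one terminal at each site of $Z$. We call the deleted terminals *holes*. Up to isomorphism, $G_Z$ depends only on the $\Gamma$-orbit of $Z$. It is connected, since terminals at different sites have a common inner neighbor and every inner node is adjacent to a terminal.

**Lemma 4.1.** *Let $C\subseteq\Omega\setminus Z$, and suppose that the sets $Z\cup\{\alpha\}$ for $\alpha\in C$ lie in one $\Gamma$-orbit. Then all terminals at the sites of $C$ are $S_\infty$-equivalent in $G_Z$.*

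*Proof.* Let $T$ be the set of these terminals. Deleting a terminal at $\alpha\in C$ leaves $G_{Z\cup\{\alpha\}}$, so by (1) the features are constant on $T$. The group $K$ generated by the $K_\alpha$ with $\alpha\in C$ acts on $G_Z$. Consider the partition into $T$ and the $K$-orbits outside $T$. The features are constant on its cells, so it suffices to show that it is equitable.

All cells are $K$-invariant, which gives the condition for two nodes in the same orbit. It remains to consider the nodes of $T$. Each has $\eta(|C|-1)m|B|$ neighbors in $T$. A node outside $T$ has the same number of neighbors at every site of $C$: this number is $m|B|/2$ for an inner node and $\eta m|B|$ for a terminal. So the number of edges between an orbit outside $T$ and a site $\alpha\in C$ does not depend on $\alpha$. By the transitivity of $K_\alpha$, these edges are spread evenly over the terminals at $\alpha$. ∎

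Thus a single inner node treats all sites alike. A *pair* of inner nodes need not do so, and this is what positions will detect.

## 5 Comparison of expressiveness

### 5.1 When $S_k$ recovers positions

**Theorem 5.1.** *Every position in a graph on at most four nodes is computable by $S_6$ in two rounds. Hence $P_4\subseteq S_6$, at the cost of two more layers.*

*Proof.* For a connected graph $F$ on at most six nodes, let $\partial F(u)$ be the number of homomorphisms $F\to G$ whose image contains $u$. Grouping them by their image shows that $\partial F$ is a fixed linear combination of the features of $S_6$. By inclusion-exclusion,

$$\partial F(u)=\sum_{U}(-1)^{|U|+1}\,\#\{\text{homomorphisms that send all of } U \text{ to } u\},$$

where $U$ ranges over the nonempty independent sets of $F$. Each term is a product over the components of $F-U$.

Let $\tau_0(u),\tau_1(u),\tau_2(u)$ be the sums of $1$, $\delta(v)$ and $\delta(v)\delta(w)$ over all ordered pairs $(v,w)$ of adjacent neighbors of $u$. Let $h_{C_4}$ and $h_{K_4}$ be the rooted homomorphism counts of $C_4$ and $K_4$. Let $h_{\rm tip}$ and $h_{\rm side}$ be those of the diamond ($K_4$ minus an edge), rooted at a node of degree $2$ and $3$, respectively.

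The paw and the bull are triangles with a pendant node at one and at two corners. The double star is an edge with two pendant nodes at each end. Listing the independent sets gives

$$
\begin{aligned}
\partial K_3&=3\tau_0,\qquad \partial C_4=4h_{C_4}-2\delta^2,\qquad \partial K_4=4h_{K_4},\\
\partial(\text{paw})&=2\tau_1+(\delta-2)\tau_0+A\tau_0,\\
\partial(\text{double star})&=-4\tau_2+4\tau_1-\tau_0+2\delta^2A\big((\delta-1)^2\big)+2A\big((2\delta-1)A(\delta^2)\big),\\
\partial(\text{bull})&=-h_{\rm tip}+\tau_2+2(\delta-1)\tau_1+2A\tau_1-(2\delta-1)\tau_0,\\
\partial(\text{diamond})&=2h_{\rm side}+2h_{\rm tip}-\tau_0 .
\end{aligned}
$$

For example, $h_{\rm tip}$ arises from the bull when both pendant nodes are sent to $u$.

The features give $\delta$, and by the first line also $\tau_0$, $h_{C_4}$ and $h_{K_4}$. The paw gives $\tau_1$ after one round. After two rounds, the last three lines give $\tau_2$, $h_{\rm tip}$ and $h_{\rm side}$ in turn.

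The remaining connected rooted graphs on two to four nodes are the three rooted paws and the rooted trees. The paws have counts $\delta\tau_0$, $\tau_1$ and $A\tau_0$. The trees have counts $\delta,\ \delta^2,\ \delta^3,\ A\delta,\ \delta A\delta,\ A(\delta^2)$ and $AA\delta$. All of these are known after two rounds, and the fact in Section 3.3 completes the proof. ∎

### 5.2 When positions are superior

One might hope to continue this elimination with larger substructures. It turns out to be impossible in every remaining case.

**Theorem 5.2.** *Let $(F,O)$ be a position, where $F$ has at least five nodes and is not vertex-transitive.*

1. *There is a connected graph with two $S_\infty$-equivalent nodes $u,v$ such that $p_{F,O}(u)\ne p_{F,O}(v)$.*
2. *For every $k$, there are two connected graphs that $P_{F,O}$ distinguishes and $S_k$ does not distinguish at any depth. They have $O(k)$ nodes and maximum degree $O(1)$, where the constants depend only on $F$.*

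The proof is in Appendix A. We build a lift with three sites arranged in a directed cycle, and make a hole at one site. Lemma 4.1 makes the other two sites indistinguishable. The work lies in choosing the template so that the hole destroys different numbers of copies of $(F,O)$ at these two sites. For the second claim, we stack copies of the lift and make two distant holes, whose relative orientation is invisible to $S_k$.

The size in the second claim is optimal up to a constant factor, since $S_n$ identifies every graph on $n$ nodes. Together, the two theorems give a full classification.

**Corollary 5.3.** *For a position $(F,O)$, the following are equivalent:*

- *$p_{F,O}$ is computable by $S_k$ in $d$ rounds, for some $k$ and $d$;*
- *for some $k$, every pair of graphs distinguished by $P_{F,O}$ is distinguished by $S_k$;*
- *$F$ has at most four nodes or is vertex-transitive.*

### 5.3 The limits of the hierarchy

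Next we show that the problem is not confined to a few exceptional nodes. The *house* is a triangle and a $4$-cycle that share an edge, and its *roof* is the node outside the $4$-cycle. Let $h(u)$ be the number of homomorphisms from the house that send the roof to $u$.

This count is a function of the features of $P_5$. It is also computed by the model $M_1$ of [20], which aggregates over runs of a GNN with at most one marked node. Indeed, if $a$ is the indicator of the neighbors of the marked node, then $h$ is the sum over all runs of $a\cdot A(a\cdot AAa)$.

**Theorem 5.4.** *For every $\varepsilon>0$, there are arbitrarily large connected graphs, on $n$ nodes, such that*

- *at least $(1-\varepsilon)n$ nodes are pairwise $S_\infty$-equivalent;*
- *$h$ takes each value on at most $\varepsilon n$ nodes, so every orbit has at most $\varepsilon n$ nodes;*
- *every $S_k$ GNN, for any $k$ and any depth, outputs the correct value of $h$ on at most $\varepsilon n$ nodes.*

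The proof is in Appendix B. The first property cannot hold for all $n$ nodes. The graph would then be regular, and Theorem 6.1 below would make it vertex-transitive.

## 6 Processing before and after counting

Call a hierarchy *complete* if any two non-similar nodes of a connected graph are separated at some level. The $P_k$ hierarchy is complete, as one can take $F=G$. We have seen that the $S_k$ hierarchy is not, and we now consider two ways of repairing it. The proofs are in Appendix C.

Let $S_k^{\deg}$ be the variant of $S_k$ that first labels each node with its degree in $G$, and then counts substructures separately for each labeled isomorphism type. The labels take one round of message passing, and positions are still not recorded.

**Theorem 6.1.** *For $k\ge2$, the features of $S^{\deg}_{2k-2}$ at a node determine its features in $P_k$. Hence the $S_k^{\deg}$ hierarchy is complete, and the $S_k$ hierarchy is complete on regular graphs.*

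Much stronger processing after the counting does not achieve this. As in [20], $j$-WL refers to the folklore indexing.

**Theorem 6.2.** *For every $j\geq 1$, there is a connected graph with two non-similar nodes that $j$-WL does not separate, even if it starts from the counts $c_F$ of all connected graphs $F$.*

Our constructions are large, and they rely on nontrivial automorphisms. We do not know whether the $S_k$ hierarchy is complete on graphs without such automorphisms.

## A Proof of Theorem 5.2: the three-site construction

Let $V=V(F)$ and $s=|V|\ge5$, and note that $O\ne V$. For a graph $J$ on $s$ nodes, let $\iota(J,x)=1$ if some isomorphism $J\to F$ takes $x$ into $O$, and let $\iota(J,x)=0$ otherwise.

For graphs on $V$, we view $\iota(\cdot,x)$ as a multilinear polynomial in the edge indicators, and identify monomials with graphs. The coefficient of the monomial $J$ is $(-1)^{|E(J)|-|E(F)|}\,\nu(J,x)$, where $\nu(J,x)$ is the sum of $\iota(J',x)$ over the spanning subgraphs $J'$ of $J$.

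### A.1 Finding an asymmetric monomial

For $x\neq y$, call $(J,x,y)$ *admissible* if $J-x-y$ is connected and each of $x,y$ has at least two neighbors in it. Adding edges preserves admissibility.

**Lemma A.1.** *There is an admissible triple with $\nu(J,x)\ne\nu(J,y)$.*

*Proof.* Suppose not. We first show that $F$ is regular. Let $W$ be one of the edge sets $\{ab\}$ and $\{ab,ac\}$, and let $J$ be its complement. Let $g$ be any node not incident to $W$. Since $s\ge5$, the following triples are admissible:

- for $W=\{ab\}$, the triples $(J,a,g)$ and $(J,b,g)$;
- for $W=\{ab,ac\}$, the triples $(J,a,b)$, $(J,b,g)$ and $(J,c,g)$.

So $\nu(J,\cdot)$ is constant in both cases. Let $(F^*,O^*)$ be the image of $(F,O)$ under a uniformly random permutation of $V$. Then $\Pr[F^*\subseteq J,\ x\in O^*]$ is proportional to $\nu(J,x)$, and hence independent of $x$. Summing over $x$ gives

$$\Pr[F^*\subseteq J\mid a\in O^*]=\Pr[F^*\subseteq J].$$

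Let $\xi$ be the degree of $a$ in the complement of $F^*$. It has a fixed value $\xi_0$ whenever $a\in O^*$. The two choices of $W$ give $\xi_0=\mathbb E[\xi]$ and $\xi_0(\xi_0-1)=\mathbb E[\xi(\xi-1)]$. Thus $\xi$ has variance zero, and $F$ is regular.

Regular graphs on five nodes are vertex-transitive, so $s\ge6$. One of $F$ and its complement, call it $J_0$, has degree $r\ge(s-1)/2$, and so $r\ge3$. An $r$-regular graph on $s$ nodes with $r\geq 3$ has a Hamiltonian cycle if $s\le 2r$ (Dirac [5]) or if $s=2r+1$ (Nash-Williams [19]). Choose consecutive nodes $x\in O$ and $y\notin O$ on such a cycle. Then $(J_0,x,y)$ is admissible.

Let $\Phi=\iota(\cdot,x)-\iota(\cdot,y)$. Toggling a nonempty subset of $E(J_0)$ in $F$ changes the number of edges, so

$$\sum_{E'\subseteq E(J_0)}(-1)^{|E'|}\,\Phi(F\triangle E')=\Phi(F)=1 .$$

This alternating sum vanishes on every monomial that misses an edge of $J_0$. So some $J\supseteq J_0$ has a nonzero coefficient in $\Phi$, a contradiction. ∎

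Fix $x,y$ as in the lemma, and let $\Phi=\iota(\cdot,x)-\iota(\cdot,y)$. Choose $J$ edge-maximal such that $(J,x,y)$ is admissible and $J$ has a nonzero coefficient in $\Phi$. Then every proper supergraph of $J$ has coefficient zero. Let $Y=V\setminus\{x,y\}$, and let $Y_x,Y_y$ be the sets of $J$-neighbors of $x,y$ in $Y$.

### A.2 Choosing the template

We define a family of templates with the following parameters: a set $E'\subseteq E(J[Y])$, two bits $c_x,c_y$, and the bit $\eta$. If $xy\notin E(J)$, we only allow $\eta=0$.

Let $\Omega=\Gamma=\mathbb Z_3$, $B=\mathbb F_2^Y$ and $m=1$. The graph $X$ consists of three copies of $(Y,E')$, with nodes $(\gamma,w)\in\mathbb Z_3\times Y$, and $\Gamma$ rotates the copies. Take affine maps $\Lambda_0,\Lambda_1,\Lambda_2:B\to B$ such that

- $\Lambda_1$ depends only on $c_x$ and has image $\{\chi:\sum_{w\in Y_x}\chi_w=c_x\}$;
- $\Lambda_0$ depends only on $c_y$ and has image $\{\chi:\sum_{w\in Y_y}\chi_w=c_y\}$;
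- $\Lambda_2$ is the identity.

Set $R(\alpha,(\gamma,w))=\{b:\Lambda_{\alpha-\gamma}(b)_w=1\}$. As $|Y_x|,|Y_y|\ge2$, no coordinate is constant on either hyperplane, so these sets have size $|B|/2$.

For an interval $I$ of integers, the *stack* $H_I$ has one copy of the lift, called a *level*, for each $\ell\in I$. The terminals at the same site in consecutive levels are completely joined. Shifts within one level and simultaneous rotations of all levels are automorphisms.

Let $z,u,v$ be the terminals with $b=0$ at the sites $0,1,2$ of level $0$. Let $t(a,a')$ be the number of induced copies of $F$ in $H_I$ that contain $a$ in position $O$ and also contain $a'$.

**Lemma A.2.** *For every finite interval $I\ni0$, some choice of the parameters gives $t(u,z)\ne t(z,u)$.*

*Proof.* We have

$$t(u,z)-t(z,u)=\sum_S\big(\iota(H_I[S],u)-\iota(H_I[S],z)\big),$$

where $S$ ranges over the $s$-node sets containing $u$ and $z$. Sum this over all parameters with the sign $(-1)^{|E'|+c_x+c_y+\eta}$. We show that the result is nonzero.

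The node set of $H_I$ does not depend on the parameters, so we can treat each $S$ separately. Call a copy of $Y$, given by a level, $\gamma$ and $\kappa$, a *block*. The terms of $S$ cancel in pairs unless, for every edge of $J[Y]$, the set $S$ contains both its ends within some block. Since $J[Y]$ is connected and $|S\setminus\{u,z\}|=|Y|$, this forces $S\setminus\{u,z\}$ to be a single block.

The terms also cancel unless $H_I[S]$ depends on both $c_x$ and $c_y$. This forces the block to lie in level $0$ and to have $\gamma=0$.

Identify such a set $S$ with $V$, with $u=x$ and $z=y$. For uniformly random $\kappa$, the neighborhoods of $u$ and $z$ in the block are independent and uniform on the two hyperplanes. So the signed sum of the expectations of a monomial $J'$ is a product of four factors.

- The sum over $E'$ is nonzero exactly if $J'[Y]=J[Y]$.
- The sum over $\eta$ is nonzero exactly if $J'$ and $J$ agree on $xy$.
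- Let $U$ be the set of $J'$-neighbors of $x$ in $Y$. The sum over $c_x$ equals $2\,\mathbb E\big[(-1)^{\sum_{w\in Y_x}\chi_w}\prod_{w\in U}\chi_w\big]$ for uniform $\chi\in\{0,1\}^Y$. This is nonzero exactly if $U\supseteq Y_x$.
- The sum over $c_y$ behaves in the same way.

Hence only monomials $J'\supseteq J$ survive, and $J$ itself does. Among these, only $J$ has a nonzero coefficient in $\Phi$. ∎

The rotation by $1$ maps $u$ to $v$ and $(v,z)$ to $(z,u)$. Therefore, for the parameters of Lemma A.2, in $H_I-z$ we have

$$p_{F,O}(v)-p_{F,O}(u)=t(u,z)-t(v,z)=t(u,z)-t(z,u)\neq0. \tag{2}$$

*Proof of the first claim.* Take $I=\{0\}$. The sets $\{0,1\}$ and $\{0,2\}$ differ by a rotation, so Lemma 4.1 applies with $Z=\{0\}$ and $C=\{1,2\}$. Thus $u$ and $v$ are $S_\infty$-equivalent in $H_I-z$, and their counts differ by (2). ∎

### A.3 Graph classification

*Proof of the second claim.* Take the parameters of Lemma A.2 for $I=[-s,s]$, and let $L=2(k+s)$. The graphs $G^+$ and $G^-$ are obtained from $H_{[0,5L]}$ by making two holes, both with $b=0$. The first is at site $0$ of level $L$. The second is in level $2L$, at site $+1$ in $G^+$ and at site $-1$ in $G^-$. Both graphs are connected, and have $O(k)$ nodes and bounded degree.

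*$P_{F,O}$ distinguishes the graphs.* Let $\Delta$ be the degree of a terminal in an interior level without holes nearby. Terminals in the two end levels have degree $\Delta-|B|$, and terminals adjacent to a hole have degree $\Delta-1$. Inner nodes have smaller degree than all terminals.

Define the *depth* of a terminal as its distance to the nearest terminal of degree $\Delta-|B|$. In level $\ell$, this is $\min(\ell,5L-\ell)$. Call a terminal *special* if it starts a path of terminals of depths $L,L+1,\dots,2L-1$ whose last node has degree $\Delta-1$. Being special is determined by the color after sufficiently many rounds.

Such a path changes level at each step, so it stays at one site. Its last node must lie in level $2L-1$, at the site of the second hole. So the special nodes of $G^\pm$ are exactly the terminals at site $\pm1$ of level $L$. Since $F$ is connected and $L>s$, equation (2) shows that their values of $p_{F,O}$ differ between the two graphs.

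*$S_k$ does not distinguish the graphs.* Say that the levels $\ell\le3L/2$ *belong* to the first hole, and the other levels to the second. We first show that in any level, the terminals at the two sites other than the site of its hole have the same features.

If no hole is within $k$ levels, this follows by rotation. Otherwise, the ends and the other hole are out of reach. We may then work in the two-way infinite stack, with a single hole $z$ at site $0$ of level $0$. Let $u',v'$ be the terminals with $b=0$ at the sites $1,-1$ of level $i$. The reflection $\ell\mapsto i-\ell$, followed by the rotation by $-1$, maps $\{z,u'\}$ to $\{v',z\}$. So deleting $z$ destroys equally many copies of each substructure at $u'$ and at $v'$. Their counts were equal before the deletion, and shifts extend the equality to all $b$.

Let $\rho_\ell$ be the identity if level $\ell$ belongs to the first hole, and the rotation by $1$ otherwise. It maps the part of $G^+$ within $k$ levels of $\ell$ isomorphically to that of $G^-$. So it preserves the features in level $\ell$. On the site of the hole to which $\ell$ belongs, it agrees with $\alpha\mapsto-\alpha$.

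Call a site of a level *full* if it contains no hole. In each graph, take the orbits of the group generated by the shifts at full sites. We pair the orbits of $G^+$ with those of $G^-$ as follows.

- A full site $\alpha$ of level $\ell$ is paired with the site $-\alpha$ of level $\ell$.
- Any other orbit $Q$ in level $\ell$ is paired with $\rho_\ell(Q)$.

Paired orbits have the same size and, by the above, the same features. The number of edges between two orbits is also preserved:

- Between two orbits of terminals, it depends only on their sizes, their levels and whether their sites are equal.
- Between a full site and an orbit $Q$ of inner nodes, it is $|Q||B|/2$ if they are in the same level, and $0$ otherwise.
- In all other cases, the edges lie within one level $\ell$, and both orbits are paired by $\rho_\ell$.

Hence the unions of paired orbits form an equitable partition of $G^+\sqcup G^-$. The features are constant on its cells, and each cell is split equally between the graphs. So the multisets of colors agree in every round. ∎

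## B Proof of Theorem 5.4

**The template.** Let $q\equiv3\pmod 4$ be a prime, and let $Q$ be the set of nonzero squares in $\mathbb F_q$. For each $a\neq0$, exactly one of $a,-a$ lies in $Q$. Let $\Omega=\mathbb F_q^t$. For distinct $\alpha,\beta\in\Omega$, let $j$ be the largest index with $\alpha_j\ne\beta_j$, and set

$$w(\alpha,\beta)=\begin{cases}2^{j-1}&\text{if }\beta_j-\alpha_j\in Q,\\0&\text{otherwise.}\end{cases}$$

Let $\Gamma=\Gamma_t$ be the group of permutations of $\Omega$ that preserve $w$. It contains the translations, so it is transitive.

For each ordered pair $(\alpha,\beta)$, the graph $X$ has $w(\alpha,\beta)$ numbered paths $x_0x_1x_2$, and all these paths are disjoint. We call $\alpha$ the *tail* and $\beta$ the *head* of these paths. The tail *owns* $x_1$, the head owns $x_2$, and no site owns $x_0$. Let $B=\mathbb F_2$ and $\eta=0$. Let $R(\alpha,x)=\{1\}$ if $\alpha$ owns $x$, and $R(\alpha,x)=\{0\}$ otherwise.

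**The holes.** A *slice* of $\mathbb F_q^t$ is obtained by fixing the last coordinate. We define $Z_t,Z'_t\subseteq\mathbb F_q^t$ recursively, starting from $Z_0=\emptyset$ and the one-point set $Z'_0$.

- $Z_t$ is a copy of $Z'_{t-1}$ in slice $0$, and a copy of $Z_{t-1}$ in all other slices.
- $Z'_t$ is a copy of $Z'_{t-1}$ in slices $0$ and $1$, and a copy of $Z_{t-1}$ in all other slices.

Note that $|Z'_t|=|Z_t|+1$. Let $C=(\mathbb F_q\setminus\{0\})^t$, which is disjoint from $Z_t$. We claim that $Z_t\cup\{\alpha\}$ lies in the orbit of $Z'_t$ for every $\alpha\in C$.

This is clear for $t=0$. The group $\Gamma_t$ contains $\Gamma_{t-1}$ acting on any single slice. By induction, we can therefore turn the slice $\alpha_t$ of $Z_t\cup\{\alpha\}$ into $Z'_{t-1}$. The group also contains the maps $a\mapsto ca+e$ of the last coordinate with $c\in Q$. One of $a\mapsto a/\alpha_t$ and $a\mapsto1-a/\alpha_t$ has this form, and it takes $\{0,\alpha_t\}$ to $\{0,1\}$. This proves the claim.

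Our graph is $G=G_{Z_t}$. By Lemma 4.1, the set $T$ of terminals at the sites of $C$ consists of pairwise $S_\infty$-equivalent nodes.

**Counting houses.** Let $u,z$ be terminals of the lift $H$ at sites $\alpha\ne\beta$. Consider a homomorphism of the house that sends the roof to $u$. The terminals form an independent set, so the two neighbors of the roof go to inner nodes. Of the two remaining *floor* nodes, at most one goes to a terminal.

The homomorphisms that send a given floor node to $z$ correspond to the walks $(y,y',y'')$ of inner nodes in which $y,y'$ are adjacent to $u$ and $y,y''$ are adjacent to $z$. A walk $(x,x',x'')$ in $X$ yields such a walk for exactly $2^{|\Omega|-2}$ values of $\kappa$ if

- $\alpha$ owns both or neither of $x,x'$, and
- $\beta$ owns both or neither of $x,x''$.

Otherwise it yields none.

Let $X$ have $M$ paths. By transitivity, each site is the tail of $D$ paths and the head of $D$ paths, where $D=M/|\Omega|$. There are three kinds of walks.

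- Walks with $x=x''$ put no condition on $\beta$. By transitivity, their contribution does not depend on $\alpha$ either.
- A walk $(x_0,x_1,x_2)$ qualifies if the tail is not $\alpha$ and the head is not $\beta$. There are $M-2D+w(\alpha,\beta)$ of these.
- A walk $(x_2,x_1,x_0)$ qualifies if, in addition, the head is not $\alpha$. There are $M-3D+w(\alpha,\beta)$ of these.

With both floor nodes taken into account, deleting $z$ destroys $\mathrm{const}+2^{|\Omega|}w(\alpha,\beta)$ homomorphisms. No homomorphism uses two holes, and $h$ is constant on the terminals of $H$. So for $u\in T$ at site $\alpha$, the value in $G$ is

$$h(u)=\mathrm{const}-2^{|\Omega|}\sum_{\beta\in Z_t}w(\alpha,\beta).$$

As $\alpha$ has no zero coordinate, the elements of $Z_t$ that agree with $\alpha$ above index $j$ form a copy of $Z_j$. Hence

$$\sum_{\beta\in Z_t}w(\alpha,\beta)=\sum_{j=1}^t2^{j-1}\Big(\tfrac{q-1}2\,|Z_{j-1}|+\mathbf 1[-\alpha_j\in Q]\Big).$$

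Thus $h$ takes $2^t$ different values on $T$, each equally often.

**Choosing the parameters.** Take $t\geq 1$ with $2^{-t}\le\varepsilon/2$, and then $q$ with $(1-1/q)^t>1-\varepsilon/2$. The number of inner nodes does not depend on $m$, so $|T|\ge(1-\varepsilon/2)n$ for all large $m$. Each value of $h$ occurs at most $\varepsilon n/2$ times in $T$, and at most $\varepsilon n/2$ nodes lie outside $T$. Since every $S_k$ GNN is constant on $T$, all three claims follow. ∎

The smallest instance, with $q=3$ and $t=m=1$, has $77$ nodes. It already shows that the $S_k$ hierarchy is incomplete.

## C Proofs for Section 6

### C.1 Proof of Theorem 6.1

We use a local form of the classical argument for reconstructing regular graphs [15]: the neighbors of $u$ are the nodes whose degree drops when $u$ is deleted.

Let $F$ be a connected graph on at most $k$ nodes, with root $x$. It suffices to determine the number of homomorphisms that send $x$, and no other node, to $u$. Möbius inversion over the partitions of $V(F)\setminus\{x\}$ then gives the injective counts, and inversion over supergraphs gives the induced ones.

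This number is a product over the components $F'$ of $F-x$. If $U\neq\emptyset$ is the set of neighbors of $x$ in $F'$, then the factor of $F'$ is

$$g=\sum_{\varphi:F'\to G-u}\ \prod_{y\in U}\big(\delta_G(\varphi(y))-\delta_{G-u}(\varphi(y))\big).$$

For $I\subseteq U$, let $F'_I$ be $F'$ with a pendant node added at each node of $I$. For $G'\in\{G,G-u\}$, let

$$W_I(G')=\sum_{\varphi:F'_I\to G'}\ \prod_{y\in U\setminus I}\delta_G(\varphi(y)).$$

Expanding the product gives $g=\sum_I(-1)^{|I|}W_I(G-u)$. The same expansion in $G$ gives $0=\sum_I(-1)^{|I|}W_I(G)$. So $g$ is determined by the differences $W_I(G)-W_I(G-u)$.

Each difference is a degree-weighted count of the homomorphisms of $F'_I$ whose image contains $u$. Such an image is connected and has at most $2k-2$ nodes. Grouping by the image expresses the difference through the features of $S^{\deg}_{2k-2}$. In a regular graph, the labels add nothing to the features of $S_{2k-2}$. ∎

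### C.2 Proof of Theorem 6.2

We use the bijective game with $j+1$ pebble pairs [3, 10]; see [6] for the indexing of WL. In each round, Spoiler lifts a pair, Duplicator names a bijection, and Spoiler places the pair on a node and its image. Suppose that the game starts with a pair on $(u,v)$, and that Duplicator can forever keep the pebbles a feature-preserving partial isomorphism. Then $j$-WL does not separate $u$ and $v$.

**The graph.** The *base* is a complete graph on $2j+3$ vertices, with three dangling edges $e_1,e_2,e_3$ at three different vertices. The graph $H$ has the following parts.

- For every base edge $e$, there is a *pair* of nodes $e^0,e^1$.
- For every base vertex $w$, there is a *gadget*. It has a node $(w,S)$ for each even set $S$ of edges at $w$. This node is adjacent to $e^1$ for $e\in S$, and to $e^0$ for the other edges $e$ at $w$.
- There are three *cycles* with node set $\mathbb Z_9$. In cycle $i$, the nodes $1,4,7$ are adjacent to $e_i^0$, and the nodes $2,5,8$ to $e_i^1$.
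- For every $a\in\{0,3,6\}^3$, there is a *terminal*, adjacent to node $a_i$ of cycle $i$ for $i=1,2,3$.

We call each pair, each gadget, each cycle and the set of terminals a *class*. Number the classes from $0$, starting with the terminals, and attach $i$ pendant nodes to each node of class $i$. Then automorphisms preserve every class. All maps below extend to the pendant nodes, and a pebble on a pendant node is treated as a pebble on its neighbor.

Let $G$ be $H$ without the terminal $(0,0,0)$, and let $u=(3,3,3)$ and $v=(6,6,6)$.

**The nodes are not similar.** An automorphism of $G$ fixes node $0$ of each cycle, since $(0,0,0)$ is the only missing terminal. To map $u$ to $v$, it must negate all three cycles, and hence swap all three dangling pairs. However, the gadgets force an even number of swapped pairs at each base vertex. Summing over the base vertices shows that an even number of dangling pairs is swapped, a contradiction.

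**The features.** For a set $T$ of base edges, let $T_w$ be its edges at $w$. Define a permutation $\varphi_T$ of $V(G)$ as follows.

- It swaps the pairs of $T$.
- If $e_i\in T$, it negates cycle $i$ and coordinate $i$ of all terminals.
- It maps $(w,S)$ to $(w,S\triangle T_w)$ if $|T_w|$ is even, and fixes $(w,S)$ otherwise.

This map preserves adjacency among all nodes outside the gadgets with odd $|T_w|$. If there are no such gadgets, it is an automorphism. Taking $T$ to be a triangle, or a path that joins two dangling edges, shows that the automorphisms are transitive on every pair and on every gadget. It also shows that every cycle node is similar to its negative.

Translating the cycles and terminals by $-a$ is an automorphism of $H$ that maps the terminals $\{0,a\}$ to $\{-a,0\}$. By (1), the terminals $a$ and $-a$ have the same features in $G$. Consequently, $\varphi_T$ preserves all features whenever $e_1,e_2,e_3\in T$.

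**The game.** Call a base vertex *free* if there is no pebble on its gadget or on the pairs of its edges. Duplicator maintains a set $T\supseteq\{e_1,e_2,e_3\}$ such that $|T_w|$ is odd for exactly one vertex $w$, this vertex is free, and $\varphi_T$ respects the pebbles. The pebbles then form a feature-preserving partial isomorphism. Initially, $T$ consists of $e_1,e_2,e_3$ and the edge between the endpoints of $e_1$ and $e_2$, so $\varphi_T(u)=v$.

After a pebble pair is lifted, at most $j$ pairs remain, so at least three base vertices are free. For each class, Duplicator picks a free vertex $w'$ that stays free if this class is pebbled. She sets $T'=T\triangle\{ww'\}$, or $T'=T$ if $w'=w$, and maps the class by $\varphi_{T'}$. These maps combine into a bijection of $V(G)$. Each $\varphi_{T'}$ agrees with $\varphi_T$ on the pebbled nodes, because $w$ and $w'$ are free. Wherever Spoiler places the pair, the corresponding $T'$ restores the invariant. ∎
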